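# Minimax Optimization with Expectation Constraints for All Budgets at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for expectation-constrained minimax optimization treat the right-hand sides of the constraints as fixed. In practice, these budgets are often tuned on the data that define the problem. We determine the cost of solving a stochastic convex-concave problem with $d$ variables and $m$ constraints to accuracy $\epsilon$ for all budgets simultaneously, without any constraint qualification. Let $\kappa=\log\binom{m+\lceil\epsilon^{-2}\rceil}{m}$. If samples can be stored, then $\Theta(\epsilon^{-2}\min\{d+\log m,\kappa\})$ of them are necessary and sufficient. With many constraints, the optimal dimension-free rate is therefore $(\log m/N)^{1/4}$, and a polynomial-time algorithm attains it. If each sample is seen through a single first-order query, the number of queries needed is $e^{\Theta(\kappa)}$. For fixed $m$ it is $\Theta(\epsilon^{-2-m/2}\log(1/\epsilon))$.

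## 1 Introduction

Many decision problems are zero-sum games in which both the payoff and the feasible strategies are known only through data. Yang, Li and Lan [21] model them as

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y)=\mathbb E[f(x,y,\xi)],\quad\text{s.t. }H_i(x,y)=\mathbb E[h_i(x,y,\xi)]\le b_i,\ \ i=1,\dots,m. \tag{1.1}
$$

Here $F$ is convex-concave, and each $H_i$ is a convex function of $x$ alone or of $y$ alone. For a fixed vector $b$ that admits Lagrange multipliers, their primal-dual methods reach accuracy $\mathcal O(1/\sqrt N)$ from $N$ samples.

One of their main arguments for (1.1) is that the alternative, penalization, requires an exponentially large search over $m$ weights. However, (1.1) has $m$ parameters of its own, the *budgets* $b_i$. These are often chosen after inspecting the solutions they produce. The chosen vector then depends on the data, and a guarantee for each fixed $b$ no longer applies.

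We therefore ask for a rule $b\mapsto(\hat x(b),\hat y(b))$ that, with high probability, is accurate for every budget at once. We ask the same question for penalty weights. It turns out that the exponential cost anticipated in [21] is unavoidable for oracle calls, but not for data.

### 1.1 Motivating Applications

Three examples from [21] call for such a guarantee.

(A) *Robust Optimization.* The budgets determine the uncertainty set. They are adjusted until the decision is acceptably conservative.

(B) *Optimization with Misspecification.* The adversary picks a parameter whose loss is close to the optimal loss. That level is unknown and is estimated from the same observations.

(C) *AUC Maximization with Fairness Constraints.* The user selects disparity tolerances from an estimated trade-off surface.

### 1.2 Related Work

1. **Fixed Budgets.** Stochastic methods for expectation constraints were developed in [13, 3], and extended to saddle problems and variational inequalities in [21, 2]. Yu, Lee and Lee [22] recently obtained nearly optimal online guarantees without Slater's condition or bounded multipliers. Applying a fixed-budget method on an $\epsilon$-grid of budgets costs a factor of order $m\log(1/\epsilon)$ in samples, through a union bound, and a factor of order $\epsilon^{-m}$ in oracle calls.

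2. **Simultaneous Generalization.** Guarantees over families of trade-offs appear in multi-objective learning [19, 20], where they rest on complexity bounds for the hypothesis class. For convex Lipschitz losses, uniform convergence requires $\Omega(d/\epsilon^2)$ samples [10], so it gives no dimension-free result.

3. **Solution Paths.** For concavely parameterized minimization, order $\epsilon^{-m/2}$ solutions cover all values of $m$ parameters [11, 1]; see [7] for an approach without discretization. The covering arguments approximate a concave value function. The value of a game need not be concave in the weights, and approximating it does not control the duality gap.

### 1.3 Contributions and Outline

Throughout, $T=\lceil\epsilon^{-2}\rceil$ and

$$
\kappa=\kappa(m,\epsilon)=\log\binom{m+T}{m}\asymp
\begin{cases}
m\log\dfrac{2}{m\epsilon^2}, & m\le\epsilon^{-2},\\[4pt]
\epsilon^{-2}\log(2m\epsilon^2), & m\ge\epsilon^{-2}.
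\end{cases}
$$

(i) We prove that the sample complexity for all budgets, and for all penalty weights, is $\Theta(\epsilon^{-2}\min\{d+\log m,\kappa\})$, with universal constants. The main algorithmic point is that the linear growth in $m$ stops at $m\approx\epsilon^{-2}$, in every dimension.

(ii) The lower bound $\Omega(\kappa/\epsilon^2)$ holds in polynomial dimension even when every sampled payoff is convex-concave and Lipschitz, and the constraints are known linear inequalities.

(iii) With a first-order oracle as in [21], the complexity is $e^{\Theta(\kappa)}$. For fixed $m$ it is $\Theta(\epsilon^{-2-m/2}\log(1/\epsilon))$. The factor $\epsilon^{-m}$ of grid search can thus be replaced by its square root, and no further saving is possible.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\Pi$ is Euclidean projection, and $\mathbf 1$ is the all-ones vector. The positive constants $c,C$ are universal and may change between occurrences. A subscript, as in $\mathcal O_m$, allows dependence on $m$. Multiplying $\epsilon$ by a constant changes $\kappa$ by at most a constant factor.

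**Paper Organization:** Section 2 sets up the problem. Sections 3 and 4 give algorithms with and without stored samples. Section 5 gives matching lower bounds. Proofs are in the Appendix.

## 2 Formulation and Sampling Oracle

Write $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d$, and define

$$
\Phi(z,z')=F(x,y')-F(x',y),\qquad \mathcal L_\lambda(z,z')=\Phi(z,z')+\lambda^\top\big(H(z)-H(z')\big).
$$

A sample $\xi$ provides values $h_i(z,\xi)$ for $1\le i\le m$ and vectors $a_i(z,\xi)\in\mathbb R^d$ for $0\le i\le m$. These maps are measurable.

**Assumption 2.1.** The set $\mathcal Z$ is convex, compact, and contained in the unit ball. For every $z\in\mathcal Z$, the means $A_i(z)=\mathbb E[a_i(z,\xi)]$ satisfy

$$
A_0(z)\in\partial_xF(z)\times\partial_y(-F)(z),\qquad A_i(z)\in\partial H_i(z)\quad(i\ge1).
$$

Moreover, $\mathbb E\|a_i(z,\xi)\|^2\le1$ and $\mathbb E[h_i(z,\xi)^2]\le1$ for all $i$.

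As in [21], only expectations need be convex or concave, and only second moments are bounded. Unlike [21], we take the domain bounded, normalize each constraint separately, and do not assume that multipliers exist.

The assumption implies that $|H_i|\le1$ and that $H_i$ is $1$-Lipschitz. The function $\Phi$ is antisymmetric. It is convex and $\sqrt2$-Lipschitz in its first argument, and

$$
\Phi(z,z')\le A_0(z)^\top(z-z'),\qquad|\Phi|\le2. \tag{2.1}
$$

**Evaluation metrics:** A budget $b\in[-1,1]^m$ is *admissible* if $\mathcal Z(b)=\{z\in\mathcal Z:H(z)\le b\}$ is nonempty. A point $z\in\mathcal Z$ is an *$\epsilon$-solution for $b$* if its duality gap and feasibility residual satisfy

$$
\max_{z'\in\mathcal Z(b)}\Phi(z,z')\le\epsilon,\qquad H(z)\le b+\epsilon\mathbf 1.
$$

It is an *$\epsilon$-solution for the penalty weights $\lambda\in\mathbb R^m_+$* if $\max_{z'\in\mathcal Z}\mathcal L_\lambda(z,z')\le\epsilon(1+\|\lambda\|_1)$.

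An algorithm may be randomized. It knows $\mathcal Z$ and the maps $a_i,h_i$, but not the law of $\xi$. It *solves all budgets* if, with probability at least $2/3$, its output $\hat z(\cdot)$ gives an $\epsilon$-solution for every admissible $b$. Solving all penalty weights is defined likewise. We consider two forms of access.

(i) *Stored samples.* The algorithm receives $N$ independent samples. Let $N^\star(d,m,\epsilon)$ be the least $N$ that suffices to solve all budgets for every problem of dimension at most $d$.

(ii) *Sampling oracle* ($\mathcal{SO}$). At a query point $z$, the oracle draws a fresh $\xi$ and returns all $a_i(z,\xi)$ and $h_i(z,\xi)$. The rule is output after the last query. Let $Q^\star(m,\epsilon)$ be the least number of queries that suffices in every dimension.

## 3 Primal-Dual Algorithm with Stored Samples

The first subroutine solves a penalized problem, but sees the weights only through $T$ randomly drawn indices. Split the data into $B$ blocks of $2T$ samples. Let $\operatorname{cut}(g)=g$ if $\|g\|\le\sqrt T$, and $\operatorname{cut}(g)=0$ otherwise.

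> **Algorithm 1** (Sampled-Penalty Routine). **Input:** $\lambda\in\mathbb R^m_+$.
>
> 1. Set $\mu=(1,\lambda)/(1+\|\lambda\|_1)$, a distribution on $\{0,\dots,m\}$. Draw $I=(i_1,\dots,i_T)\sim\mu^{\otimes T}$.
> 2. Choose a block $\xi_1,\dots,\xi_{2T}$ uniformly at random.
> 3. From a fixed $z_1\in\mathcal Z$, iterate $z_{t+1}=\Pi_{\mathcal Z}\big(z_t-T^{-1/2}\operatorname{cut}(a_{i_t}(z_t,\xi_t))\big)$.
>
> **Output:** $z=\frac1T\sum_{t=1}^Tz_t$ and $u_i=\Pi_{[-1,1]}\big(\frac1T\sum_{t=T+1}^{2T}\operatorname{cut}(h_i(z,\xi_t))\big)$, $1\le i\le m$.

Call a randomized routine $\lambda\mapsto(z,u)\in\mathcal Z\times[-1,1]^m$ *$\eta$-accurate* if, for all $\lambda\ge0$, $z'\in\mathcal Z$ and $i$,

$$
\mathbb E[\mathcal L_\lambda(z,z')]\le\eta(1+\|\lambda\|_1),\qquad\mathbb E|u_i-H_i(z)|\le\eta. \tag{3.1}
$$

These expectations are over the routine's own random choices, with the data held fixed. A dual update turns any such routine into a rule for budgets.

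> **Algorithm 2** (Dual Search). **Input:** $b$, and an $\eta$-accurate routine with $\eta\le1$.
>
> For $k=1,\dots,K=\lceil\eta^{-4}\log(m+1)\rceil$:
>
> 1. Set $w_i=\exp\big(\eta^2\sum_{l<k}v^l_i\big)$ and $\lambda^k=\eta^{-1}w/(1+\|w\|_1)$.
> 2. Call the routine at $\lambda^k$ to obtain $(z^k,u^k)$. Set $v^k=u^k-b-2\eta\mathbf 1$.
>
> **Output:** $\bar z=\frac1K\sum_kz^k$.

### 3.1 Convergence Analysis

**Lemma 3.1.** *For every admissible $b$, the mean output $\hat z(b)=\mathbb E[\bar z]$ of Algorithm 2 is a $15\eta$-solution for $b$.*

It remains to show that one data set gives (3.1) for all weights. We begin with an exponential moment bound for a single run. Truncation has been used for this purpose in [16].

**Lemma 3.2.** *Let $g_1,\dots,g_T$ be adapted random vectors with conditional means $G_t$ and conditional second moments at most $1$. Let $\mathcal W$ be a compact convex subset of the unit ball, let $w_1\in\mathcal W$, and set $w_{t+1}=\Pi_{\mathcal W}(w_t-T^{-1/2}\operatorname{cut}(g_t))$. There is a universal $C_0$ such that $\mathbb E\exp(\sqrt T\,V/C_0)\le2$ for both*

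$$
V=\Big(\max_{w\in\mathcal W}\frac1T\sum_tG_t^\top(w_t-w)\Big)_+\quad\text{and}\quad V=\Big\|\frac1T\sum_t(\operatorname{cut}(g_t)-G_t)\Big\|.
$$

The *type* of an index sequence records how often each index occurs. There are exactly $e^\kappa$ types, and the law of $I$ given its type does not depend on $\lambda$. Hence a data-dependent choice of weights can inflate the probability of a bad sequence by at most $e^\kappa$. The next result makes this precise. It combines Maurey's sampling idea [18], the method of types [6], and a PAC-Bayesian change of measure [14].

**Proposition 3.3.** *If $B\ge\kappa+\log(1/\delta)$, then with probability at least $1-\delta$ over the data, Algorithm 1 is $3C_0\epsilon$-accurate.*

For budgets, we combine this with Lemma 3.1. For penalty weights, we apply Jensen's inequality to the mean output of Algorithm 1. Rescaling $\epsilon$ gives the following.

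**Theorem 3.4.** *With $\mathcal O(\epsilon^{-2}(\kappa+\log(1/\delta)))$ stored samples, one obtains, with probability at least $1-\delta$, $\epsilon$-solutions for all admissible budgets and all penalty weights.*

**Remark 3.5.** The average of $T$ independent runs of Algorithm 2 has expected distance at most $\epsilon$ from $\hat z(b)$. Both error measures are Lipschitz. Any budget, however it was chosen from the data, can therefore be served with expected error $\mathcal O(\epsilon)$ using $\mathcal O(\epsilon^{-8}\log(m+1))$ sample evaluations and projections.

### 3.2 Problems of Small Dimension

When $d<\kappa$, it is cheaper to estimate the functions uniformly. The proof adapts standard chaining to second-moment oracles.

**Theorem 3.6.** *The conclusion of Theorem 3.4 also holds with $\mathcal O(\epsilon^{-2}(d+\log((m+1)/\delta)))$ stored samples.*

## 4 Primal-Dual Algorithm without Stored Samples

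With the $\mathcal{SO}$, all runs must be completed before the budget is known. Tabulating Algorithm 1 by type gives a bound for every $m$.

**Proposition 4.1.** $Q^\star(m,\epsilon)\le e^{C\kappa}$.

For fixed $m$, a geometric construction gives the sharp order. We measure $H(z)$ by its distance from points of an $(m-1)$-dimensional surface, as in the approximation of convex bodies by Dudley [8] and by Bronshteyn and Ivanov [4]. In the remaining direction, we use Minty's parametrization of a monotone graph [15], separately at each scale of the multiplier.

### 4.1 The Algorithm

For $q\in[-3,1]^m$, $0\le\beta\le19\sqrt m$ and $R\ge1$, put

$$
\Lambda_R=\{\lambda\ge0:\|\lambda\|\le R\},\qquad\omega(\lambda)=\beta\|\lambda\|+\frac{\|\lambda\|^2}{2R^2}.
$$

**Lemma 4.2.** *There is a procedure $\mathrm{Solve}(q,\beta,R)$ that makes $\mathcal O_m(\epsilon^{-2}\log(2/\delta))$ queries and returns $(z,\lambda,u)\in\mathcal Z\times\Lambda_R\times[-1,1]^m$. With probability at least $1-\delta$, we have $\|u-H(z)\|\le\epsilon$ and, for all $(z',\lambda')\in\mathcal Z\times\Lambda_R$,*

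$$
\Phi(z,z')+\lambda'^\top(u-q)-\lambda^\top(H(z')-q)+\omega(\lambda)-\omega(\lambda')\le\epsilon R. \tag{4.1}
$$

Let $\Gamma=\{q\in[-3,1]^m:\min_iq_i=-3\}$. Fix a $\sqrt\epsilon$-net $\Gamma_\epsilon\subset\Gamma$ of size $\mathcal O_m(\epsilon^{-(m-1)/2})$. Let $\bar R$ be the least power of two that is at least $1/\epsilon$.

> **Algorithm 3** (Tabulation and Mixing).
>
> **Before the budget is known,** for each $q\in\Gamma_\epsilon$:
>
> 1. Call $\mathrm{Solve}(q,0,\bar R)$. From its output, set $\beta_q=\|(u-q)_+\|$.
> 2. For $R=1,2,4,\dots,\bar R$, call $\mathrm{Solve}(q,\beta,R)$ for every nonnegative integer multiple $\beta$ of $\sqrt{\epsilon/R}$ with $|\beta-\beta_q|\le15\sqrt m/R$.
>
> Store all outputs and their radii as $(z_j,\lambda_j,u_j,R_j)$.
>
> **Given $b$,** set $G_j(b)=\min\{2,\ \epsilon R_j+\lambda_j^\top(b-u_j)\}$. Output $\sum_j\theta_jz_j$, where the probability vector $\theta$ minimizes
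>
> $$\sum_j\theta_jG_j(b)+\epsilon^{-1}\Big\|\Big(\sum_j\theta_ju_j-b-10\epsilon\mathbf 1\Big)_+\Big\|_\infty. \tag{4.2}$$

### 4.2 Convergence Analysis

The next lemma shows that the table contains a good response to every multiplier in the relevant range.

**Lemma 4.3.** *Suppose that $\epsilon\le1/10$, that all calls to* Solve *succeed, and that $b$ is admissible. Then $\Phi(z_j,z')\le G_j(b)$ for all $j$ and $z'\in\mathcal Z(b)$. Moreover, for each $\nu\ge0$ with $\|\nu\|_1\le1/\epsilon$, some $j$ satisfies*

$$
G_j(b)+\nu^\top(u_j-b)\le10\epsilon(1+\|\nu\|_1). \tag{4.3}
$$

**Theorem 4.4.** $Q^\star(m,\epsilon)=\mathcal O_m\big(\epsilon^{-2-m/2}\log(1/\epsilon)\big)$.

## 5 Lower Bounds and Optimal Rates

The hard instances are robust optimization problems. Each of $M$ budgets confines the adversary to a different vertex of a polytope, where the correct decision depends on the bias of a separate coin. Two ingredients are needed: many vertices that linear constraints can isolate, and the cost of learning many biases.

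**Lemma 5.1.** *Let $\gamma=1152\epsilon$, with $\epsilon$ sufficiently small. There are an integer $k$ and a set $\mathcal C$ of nonnegative $k$-sparse vectors in the unit ball of $\mathbb R^m$, with pairwise squared distances at least $8\gamma\sqrt k$, such that*

$$
|\mathcal C|\ge\max\big\{e^{c\kappa},\ (32\gamma\sqrt m)^{-m/2}\big\}.
$$

**Lemma 5.2.** *Consider $M$ independent $\pm1$ coins with means $\Delta\sigma_j$, where $0<\Delta\le1/2$. Suppose a procedure recovers every $\sigma\in\{\pm1\}^M$ with probability at least $2/3$.*

*(a) If it observes $N$ tosses of each coin, then $N\ge\log(4M/3)/(8\Delta^2)$.*

*(b) If it makes $Q$ adaptively chosen single tosses and $M\ge64$, then $Q\ge cM\log M/\Delta^2$.*

Part (b) is a bound of the kind proved in [9]. We can now state the main results, in which $\epsilon_0>0$ is universal.

**Theorem 5.3 (Sample complexity).** *For all $d\ge2$, $m\ge1$ and $0<\epsilon\le\epsilon_0$,*

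$$
N^\star(d,m,\epsilon)\asymp\frac1{\epsilon^2}\min\left\{d+\log m,\ \log\binom{m+\lceil\epsilon^{-2}\rceil}{m}\right\}.
$$

*The same formula holds for solving all penalty weights. If $d\ge C\kappa/\epsilon^2$, both lower bounds hold with known linear constraints and with every $f(\cdot,\cdot,\xi)$ convex-concave and $1$-Lipschitz.*

**Theorem 5.4 (Oracle complexity).** *For all $m\ge1$ and $0<\epsilon\le\epsilon_0$, we have $\log Q^\star(m,\epsilon)\asymp\kappa$. For each fixed $m$, as $\epsilon\to0$,*

$$
Q^\star(m,\epsilon)=\Theta_m\big(\epsilon^{-2-m/2}\log(1/\epsilon)\big).
$$

**Remark 5.5.** In unrestricted dimension, the fixed-budget rate $N^{-1/2}$ is already lost with one constraint, where the optimal rate is $\sqrt{\log N/N}$. For $N\le m\le e^{cN}$, it is $(\log m/N)^{1/4}$. The lower bounds of Theorem 5.4 also hold for penalty weights with $\|\lambda\|_1\le1$, by the same proof.

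## 6 Conclusion

We have determined how many samples, and how many oracle calls, are needed when the budgets of an expectation-constrained game are chosen after the fact. Storing the samples reduces an exponential cost to a polynomial one. Two questions remain open. The algorithm behind Theorem 3.6 uses nets and is not efficient. Also, when every sampled payoff is convex-concave, our lower bound requires $d\ge C\kappa/\epsilon^2$, and fewer samples may suffice in smaller dimension.

## Appendix

## A Proof of Results in Section 3

### A.1 Proof of Lemma 3.1

Fix $z'\in\mathcal Z(b)$. Apply (3.1) conditionally on the earlier rounds and use $H(z')\le b$. This gives

$$
\mathbb E\big[\Phi(z^k,z')+(\lambda^k)^\top v^k\big]\le\mathbb E\big[\eta(1+\|\lambda^k\|_1)+\eta\|\lambda^k\|_1-2\eta\|\lambda^k\|_1\big]=\eta.
$$

The dual update is the exponential weights algorithm with rate $\eta^2$ and gains $0,v_1^k,\dots,v_m^k\in[-4,4]$. Its regret is at most $\eta^{-2}\log(m+1)+8\eta^2K\le9\eta^2K$ [5, Theorem 2.2]. With $\bar v=\frac1K\sum_kv^k$, this reads

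$$
\frac1K\sum_k(\lambda^k)^\top v^k\ge\eta^{-1}\|\bar v_+\|_\infty-9\eta.
$$

By convexity,

$$
\Phi(\hat z(b),z')+\eta^{-1}\mathbb E\|\bar v_+\|_\infty\le10\eta.
$$

This bounds the duality gap. Since $\Phi\ge-2$, it also gives $\mathbb E\|\bar v_+\|_\infty\le12\eta$. Finally, convexity and (3.1) give $H_i(\hat z(b))-b_i\le\mathbb E[\bar v_i]+3\eta\le15\eta$. ∎

### A.2 Proof of Lemma 3.2

Let $\hat g_t=\operatorname{cut}(g_t)$ and $d_t=\hat g_t-\mathbb E_{t-1}\hat g_t$. The second-moment bound gives

$$
\|G_t-\mathbb E_{t-1}\hat g_t\|\le T^{-1/2},\qquad\|d_t\|\le2\sqrt T,\qquad\mathbb E_{t-1}\|d_t\|^2\le1.
$$

Telescoping squared distances gives $\sum_t\hat g_t^\top(w_t-w)\le2\sqrt T+\sum_t\|\hat g_t\|^2/(2\sqrt T)$. Hence both choices of $V$ satisfy

$$
\sqrt T\,V\le4+\frac1T\sum_t\|\hat g_t\|^2+\Big\|\sum_t\frac{d_t}{\sqrt T}\Big\|+\Big|\sum_t\frac{d_t^\top w_t}{\sqrt T}\Big|.
$$

By Hölder's and Jensen's inequalities, it suffices to bound the exponential moment of each random term by a constant. For the first, $e^s\le1+2s$ on $[0,1]$ gives the bound $(1+2/T)^T\le e^2$.

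The other two are norms of martingales whose increments $D$ satisfy $\|D\|\le2$ and $\mathbb E_{t-1}\|D\|^2\le1/T$. Let $\varphi(v)=\exp\sqrt{1+\|v\|^2}$. Then $\|\nabla^2\varphi\|\le2\varphi$, and $\log\varphi$ is $1$-Lipschitz. Taylor's theorem gives $\mathbb E_{t-1}\varphi(v+D)\le\varphi(v)(1+e^2/T)$. Iterating bounds each exponential moment by $\exp(1+e^2)$. ∎

### A.3 Proof of Proposition 3.3

For the run with index sequence $I$ on block $j$, define

$$
V_0(I,j)=\Big(\max_{z'\in\mathcal Z}\frac1T\sum_tA_{i_t}(z_t)^\top(z_t-z')\Big)_+,\qquad V_i(I,j)=|u_i-H_i(z)|\quad(i\ge1).
$$

Set $W_i(I)=\exp\big(C_0^{-1}\sqrt T\sum_{j=1}^BV_i(I,j)\big)$. For fixed $I$, Lemma 3.2 applies to each block. When $i\ge1$, we apply it after conditioning on the first half of the block, and note that projection onto $[-1,1]$ only reduces the error. The blocks are independent, so the expectation of $W_i(I)$ over the data is at most $2^B$.

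Let $\pi$ be the law that picks a type uniformly and then a sequence of that type uniformly. Every product law is constant on each type class. Consequently,

$$
\mu^{\otimes T}(I)\le e^\kappa\pi(I)\quad\text{for all }\mu\text{ and }I. \tag{A.1}
$$

By Markov's inequality, with probability at least $1-\delta$,

$$
\sum_{i=0}^m\mathbb E_{I\sim\pi}W_i(I)\le(m+1)2^B/\delta.
$$

Fix such a data set. From now on, expectations are over the random choices of Algorithm 1. Jensen's inequality, (A.1), and $\log(m+1)\le\kappa$ show that for every $\mu$ and $i$,

$$
\mathbb E[V_i]\le\frac{C_0}{B\sqrt T}\big(2\kappa+B\log2+\log(1/\delta)\big)\le3C_0\epsilon.
$$

This proves the second part of (3.1). For the first, note that $z_t$ is independent of $i_t$ given the data. By convexity and (2.1),

$$
\frac{\mathbb E[\mathcal L_\lambda(z,z')]}{1+\|\lambda\|_1}\le\mathbb E\Big[\frac1T\sum_t\sum_{i=0}^m\mu_iA_i(z_t)^\top(z_t-z')\Big]=\mathbb E\Big[\frac1T\sum_tA_{i_t}(z_t)^\top(z_t-z')\Big]\le\mathbb E[V_0].
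$$

∎

### A.4 Proof of Theorem 3.6

We use the median-of-means estimator [17]. From $N$ independent copies of a variable with second moment at most $v^2$, and for $1\le t\le cN$, it estimates the mean within $Cv\sqrt{t/N}$ with probability at least $1-e^{-t}$.

Let $\mathcal N_0=\{z_0\}\subset\mathcal Z$. For $1\le l\le L=\lceil\log_2(1/\epsilon)\rceil$, let $\mathcal N_l\subset\mathcal Z$ be a $2^{-l}$-net of size at most $2^{(l+2)d}$. Link each $z'\in\mathcal N_l$ to a point $z\in\mathcal N_{l-1}$ at distance at most $2^{2-l}$.

For $U$ uniform on $[0,1]$, the variable $a_i(z+U(z'-z),\xi)^\top(z'-z)$ is unbiased for $H_i(z')-H_i(z)$. We estimate $F(z')-F(z)$ likewise from $a_0$, moving first in $x$ and then in $y$, with the sign reversed on the second segment. All these variables have second moment $\mathcal O(4^{-l})$.

Let $E=d+\log((m+1)/\delta)$. Estimate the values $H_i(z_0)$ at level $0$ and all increments at level $l$ with $t=C(l+1)E$, using the same $N\ge CE/\epsilon^2$ samples throughout. A union bound shows that all estimates succeed with probability at least $1-\delta$. The error along any chain is then at most

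$$
C\sum_l2^{-l}\sqrt{(l+1)E/N}=\mathcal O(\epsilon).
$$

Extend the estimates to $\mathcal Z$ by nearest net points. The unknown constant $F(z_0)$ cancels in $\Phi$. After rescaling $\epsilon$, we have estimates $\hat\Phi,\hat H_i$ with uniform error at most $\epsilon$.

Fix an $\epsilon$-net $\mathcal N\subset\mathcal Z$. Given $b$, return a point $z\in\mathcal N$ such that

- $\hat H(z)\le b+5\epsilon\mathbf 1$, and
- $\hat\Phi(z,z')\le3\epsilon$ for all $z'\in\mathcal N$ with $\hat H(z')\le b+2\epsilon\mathbf 1$.

The net point nearest to a saddle point for the budget $b+3\epsilon\mathbf 1$ passes both tests. Any point that passes is a $6\epsilon$-solution, since the net point nearest to any member of $\mathcal Z(b)$ is among the tested $z'$.

For penalty weights, minimize over $z\in\mathcal N$ the estimate of $\max_{z'\in\mathcal N}\mathcal L_\lambda(z,z')$. The penalized game has a saddle point, so the resulting error is $\mathcal O(\epsilon(1+\|\lambda\|_1))$. ∎

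## B Proof of Results in Section 4

### B.1 Proof of Proposition 4.1

For each type, run Algorithm 1 $L=\lceil27(m+1)e^\kappa\epsilon^{-2}\rceil$ times, each time with fresh oracle calls and a uniformly random sequence of that type. Define a tabulated routine as follows. On input $\lambda$, draw $I\sim\mu^{\otimes T}$ and return a uniformly chosen stored output of the same type.

For each run, let $\ell_i(z')=\frac1T\sum_tA_i(z_t)^\top(z_t-z')$. For every $\lambda$,

$$
\mathcal L_\lambda(z,z')\le(1+\|\lambda\|_1)\sum_{i=0}^m\mu_i\ell_i(z').
$$

For a fresh run with $I\sim\mu^{\otimes T}$, Lemma 3.2 bounds both $\mathbb E\sum_i\mu_i\ell_i(z')$ and $\mathbb E|u_i-H_i(z)|$ by $C_0\epsilon$. Given its type, such a run has the same law as the stored runs of that type.

For each $i$, form a vector from the coefficients of $\ell_i$, together with $|u_i-H_i(z)|$ when $i\ge1$. Its norm is at most $3$. By Chebyshev's inequality and a union bound, with probability at least $2/3$, its stored average is within $\epsilon$ of its conditional mean for every type and every $i$.

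On this event the tabulated routine is $\mathcal O(\epsilon)$-accurate, and Lemma 3.1 applies. The number of queries is $2TLe^\kappa=e^{\mathcal O(\kappa)}$, because $T$ and $m+1$ are at most $e^\kappa$. ∎

### B.2 Proof of Lemma 4.2

Write $\lambda=R\nu$ with $\nu\in\Lambda_1$. Let $\Psi$ be the left side of (4.1), with $H(z)$ in place of $u$, divided by $R$. It is convex in $(z,\nu)$. One query provides

$$
g=\Big(R^{-1}a_0(z,\xi)+\sum_{i=1}^m\nu_ia_i(z,\xi),\ \ q-h(z,\xi)+\omega'(R\nu)\Big),
$$

where $\omega'$ is a subgradient of $\omega$. This vector has second moment $\mathcal O_m(1)$. Convexity and (2.1) give $\Psi\le\mathbb E[g]^\top\big((z,\nu)-(z',\nu')\big)$.

Apply Lemma 3.2 on $\mathcal Z\times\Lambda_1$, after rescaling, with $\mathcal O_m(\epsilon^{-2})$ steps. Average the iterates of $\lceil\log(2/\delta)\rceil$ independent runs. The exponential Markov inequality gives $\max_{z',\nu'}\Psi\le\epsilon/2$ with probability at least $1-\delta/2$. Then estimate $H(z)$ within $\epsilon/2$ by median of means, with failure probability $\delta/2$, and project onto $[-1,1]^m$. ∎

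### B.3 Proof of Lemma 4.3

Taking $\lambda'=\lambda$ in (4.1) and using (2.1) proves the first claim. Taking $z'=z$ instead gives, for each stored output,

$$
(\lambda'-\lambda)^\top(u-q)\le\omega(\lambda')-\omega(\lambda)+2\epsilon R\quad\text{for all }\lambda'\in\Lambda_R. \tag{B.1}
$$

Let $r=\|\nu\|$, and let $R\le\bar R$ be the least power of two that is at least $\max\{1,r\}$.

If $r>0$, the ray $b-t\nu/r$ meets $\Gamma$ at some $t\ge2$. Choose $q\in\Gamma_\epsilon$ within $\sqrt\epsilon$ of that point. The component of $b-q$ along $\nu$ is at least $1$, and its orthogonal component has norm at most $\sqrt\epsilon$. With $D=\|b-q\|$, it follows that

$$
\nu^\top(b-q)\ge r(D-\epsilon),\qquad2\le D\le4\sqrt m. \tag{B.2}
$$

If $r=0$, any $q\in\Gamma_\epsilon$ satisfies (B.2).

Apply (4.1) to the call $\mathrm{Solve}(q,0,\bar R)$, with $z'\in\mathcal Z(b)$ and with $\lambda'$ maximizing $\lambda'^\top(u-q)$. This gives $\bar R\beta_q\le\epsilon\bar R+\frac52+\bar RD$, and therefore

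$$
D\ge\beta_q-4\epsilon. \tag{B.3}
$$

*Case 1: $D>\beta_q+4\sqrt m/R$.* Since $D\le4\sqrt m$, we have $R>1$, and so $r>R/2$. Let $j$ index the output of $\mathrm{Solve}(q,0,\bar R)$. By (B.2),

$$
G_j(b)+\nu^\top(u_j-b)\le2+r(\beta_q-D+\epsilon)\le r\epsilon.
$$

*Case 2: $D\le\beta_q+4\sqrt m/R$.* By (B.3) and $\epsilon\le2/R$, the positive number $D-r/R^2$ lies in $[\beta_q-9/R,\ \beta_q+4\sqrt m/R]$. Since $\sqrt{\epsilon/R}\le\sqrt2/R$, the algorithm called $\mathrm{Solve}(q,\beta,R)$ for some $\beta$ with

$$
|\beta-D+r/R^2|\le\sqrt{\epsilon/R}.
$$

Let $j$ index that output, and put $r'=\|\lambda_j\|$. Using (B.1), (B.2) and $\lambda_j^\top(b-q)\le r'D$, we obtain

$$
\begin{aligned}
G_j(b)+\nu^\top(u_j-b)&\le\epsilon R+(\nu-\lambda_j)^\top(u_j-q)-(\nu-\lambda_j)^\top(b-q)\\
&\le4\epsilon R+\omega(\nu)-\omega(\lambda_j)-(r-r')D\\
&=4\epsilon R+(r-r')\Big(\beta-D+\frac r{R^2}\Big)-\frac{(r-r')^2}{2R^2}\\
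&\le4\epsilon R+\frac{R^2}2\cdot\frac\epsilon R.
\end{aligned}
$$

As $R\le2(1+r)$ and $r\le\|\nu\|_1$, both cases give (4.3). ∎

### B.4 Proof of Theorem 4.4

For each $q$, the number of calls to Solve is $\sum_R\mathcal O_m(1+(\epsilon R)^{-1/2})=\mathcal O_m(\epsilon^{-1/2})$. There are therefore at most $J=\mathcal O_m(\epsilon^{-m/2})$ calls in total. Each has $\beta\le19\sqrt m$, since $\beta_q\le4\sqrt m$. Taking $\delta=1/(3J)$ in Lemma 4.2 gives the claimed number of queries, and all calls succeed with probability at least $2/3$.

By (4.3) and linear programming duality, the minimum of (4.2) is at most $10\epsilon$. The first claim of Lemma 4.3 and convexity bound the duality gap by $\sum_j\theta_jG_j(b)\le10\epsilon$. That claim also gives $G_j(b)\ge-2$. The residual is thus at most $\epsilon+10\epsilon+\epsilon(2+10\epsilon)\le14\epsilon$. Rescaling $\epsilon$ finishes the proof. ∎

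## C Proof of Results in Section 5

### C.1 Proof of Lemma 5.1

We take the larger of two constructions.

First let $k=m$ and $\tau^2=8\gamma\sqrt m$. A maximal $\tau$-separated subset of the nonnegative part of the unit ball has, by volume, at least $(2\tau)^{-m}=(32\gamma\sqrt m)^{-m/2}$ points. If $m\le c_0T$ for a small universal $c_0$, the logarithm of this number is at least $\frac m8\log(T/m)\ge c\kappa$.

If $m>c_0T$, let $k=\lfloor\min\{m/8,(8\gamma)^{-2}\}\rfloor$. Then $k\asymp T$ for small $\epsilon$. The fraction of $k$-subsets of $\{1,\dots,m\}$ that meet a given one in more than $k/2$ elements is at most $2^k(k/m)^{k/2}$. Greedy selection therefore gives at least $(m/4k)^{k/2}\ge e^{c\kappa}$ subsets with pairwise intersections at most $k/2$. Their normalized indicator vectors have squared distances at least $1\ge8\gamma\sqrt k$. ∎

### C.2 Proof of Lemma 5.2

(a) Let $\mathbb P_0$ correspond to $\sigma=-\mathbf 1$, and let $\mathbb P_j$ correspond to flipping its $j$th sign. Let $E_j$ be the event that the output is this flipped vector. These events are disjoint errors under $\mathbb P_0$, so $\mathbb P_0(E_j)\le1/(3M)$ for some $j$. The $\chi^2$-divergence for one toss is $4\Delta^2/(1-\Delta^2)\le8\Delta^2$. By Cauchy–Schwarz,

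$$
4/9\le\mathbb P_j(E_j)^2\le(1+8\Delta^2)^N/(3M).
$$

(b) Draw $\sigma$ uniformly, generate each coin's tosses in advance, and put $n=\lfloor2Q/M\rfloor$. Call a coin *regular* if its first $n$ partial sums are bounded in absolute value by $n\Delta+5\sqrt n$. By Kolmogorov's inequality, each coin is regular with probability at least $24/25$. Hence, except with probability $4/25$, at least $3M/4$ coins are regular. At most $M/2$ coins are tossed more than $n$ times. So at least $M/4$ regular coins are tossed at most $n$ times.

Given the transcript, the signs are independent. The posterior log-odds of a sign equal the sum of its tosses times $\log\frac{1+\Delta}{1-\Delta}\le3\Delta$. Suppose $Q\le cM\log M/\Delta^2$ with $c$ small. Then those $M/4$ coins have absolute log-odds at most $3n\Delta^2+15\Delta\sqrt n\le\frac12\log M$. Each is guessed incorrectly with posterior probability at least $1/(2\sqrt M)$. The success probability is at most $4/25+e^{-\sqrt M/8}<2/3$, a contradiction. ∎

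### C.3 Proof of Theorems 5.3 and 5.4

The upper bounds follow from Theorems 3.4, 3.6 and 4.4 and Proposition 4.1.

For the lower bounds, set $\Delta=4\epsilon$, so that $\gamma=288\Delta$. Let $\xi$ consist of independent $\pm1$ coins $\xi_j$ with means $\Delta\sigma_j$. The maps $a_i$ are the corresponding partial subgradients of the sampled functions. The instances below satisfy Assumption 2.1 with a universal constant in place of $1$. Rescaling the domain and the functions restores the normalization and changes $\epsilon$ by a constant factor.

*Step 1: the term $\log m$.* Take $\mathcal X=\{0\}$, $\mathcal Y=[-1,1]$, $f=0$ and $h_i=\xi_iy$. Consider the budget with $b_i=-\Delta$ and all other entries $1$, or the weight $\lambda=e_i$. In either case, an $\epsilon$-solution has $\sigma_i\hat y<0$. Lemma 5.2(a) gives $N\ge c\,\epsilon^{-2}\log(m+1)$.

*Step 2: isolating a vertex.* Take $M$ distinct vectors $v_1,\dots,v_M\in\mathcal C$. By the Johnson–Lindenstrauss lemma [12], there is a linear map $P$ into dimension $\mathcal O(\log(M+m))$ that multiplies all distances within $\{0,e_1,\dots,e_m,v_1,\dots,v_M\}$ by factors in $[1/2,1]$. Set

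$$
w_j=Pv_j,\qquad s_j=-\frac{\|w_j\|^2}{2\sqrt k},\qquad\lambda^j=\frac{v_j}{\sqrt k}.
$$

Since $v_j$ is $k$-sparse, $\|\lambda^j\|_1\le1$.

Choose unit vectors $u_1,\dots,u_M$ with $|u_j^\top u_l|\le\rho$ for $j\ne l$, where $\rho$ is specified below. Normalized random sign vectors give such a family in dimension $\mathcal O(\rho^{-2}\log(2M))$. Define

$$
y_j=(w_j,s_j,u_j),\qquad\mathcal Y=\operatorname{conv}\{y_1,\dots,y_M\},\qquad h_i(w,s,u)=-(Pe_i)^\top w.
$$

Write any $\hat y=(\hat w,\hat s,\hat u)\in\mathcal Y$ as a convex combination $\sum_lp_ly_l$. Expanding squares gives

$$
s_j-\hat s+(\lambda^j)^\top\big(H(\hat y)-H(y_j)\big)=\sum_lp_l\frac{\|w_j-w_l\|^2}{2\sqrt k}\ge\gamma(1-p_j). \tag{C.1}
$$

If $\hat z=(\hat x,\hat y)$ is an $\epsilon$-solution for the budget $H(y_j)$, or for the weights $\lambda^j$, then

$$
\mathcal L_{\lambda^j}\big(\hat z,(x',y_j)\big)\le2\epsilon\quad\text{for all }x'\in\mathcal X. \tag{C.2}
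$$

*Step 3: a payoff in small dimension.* Take $\rho=1/2$ and $\mathcal X=[-1,1]$. As in [10], we place independent noise on disjoint caps. Let $\psi_j(u)=64(u_j^\top u-7/8)_+^2$ and

$$
f(x,y,\xi)=s+x\sum_j\xi_j\psi_j(u)-64\Delta\|u\|^2.
$$

Since $\|u_j+u_l\|\le\sqrt3<7/4$, the functions $\psi_j$ have disjoint supports in the unit ball. On that ball, the gradient of $\sum_j\sigma_j\psi_j$ has norm at most $16$ and is $128$-Lipschitz. Thus $F$ is linear in $x$ and concave in $y$, and $F-s$ is $144\Delta$-Lipschitz in $u$.

We have $\psi_j(u_j)=1$ and $\|\hat u-u_j\|\le2(1-p_j)$. Taking $x'=-\sigma_j$ in (C.2) and using (C.1) yields

$$
2\epsilon\ge\Delta(1+\sigma_j\hat x)+(\gamma-288\Delta)(1-p_j)=4\epsilon(1+\sigma_j\hat x).
$$

Hence $\sigma_j\hat x<0$, and a successful rule determines every sign.

The dimension of this instance is $\mathcal O(\log(M+m))$. If $d\ge C_1\log(m+1)$ for a large universal $C_1$, we may take $M=\min\{|\mathcal C|,\lfloor e^{d/C_1}\rfloor\}$. Lemma 5.2(a) then gives $N\ge c\,\epsilon^{-2}\min\{d,\kappa\}$. For smaller $d$, Step 1 suffices. This proves the formula in Theorem 5.3.

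A query to the $\mathcal{SO}$ for this payoff reveals at most one toss of one coin. With $M=|\mathcal C|$, Lemma 5.2(b) gives

$$
Q^\star(m,\epsilon)\ge c\,\epsilon^{-2}|\mathcal C|\log|\mathcal C|.
$$

The two bounds of Lemma 5.1 now prove Theorem 5.4.

*Step 4: convex-concave samples.* Take $M=|\mathcal C|$, $\rho=\epsilon/4$ and $\mathcal X=\operatorname{conv}\{\pm u_j\}$. The dimension is $\mathcal O(\kappa/\epsilon^2)$. Let $U$ be the matrix with columns $u_j$, and define

$$
f(x,y,\xi)=s+\min_{\|\alpha\|_1\le1}\ \max_{p\ge0,\ \mathbf 1^\top p=1}\Big\{\sum_j\xi_j\alpha_jp_j+\|x-U\alpha\|-\|u-Up\|\Big\}.
$$

The inner maximum is jointly convex in $(x,\alpha)$, so $f$ is convex in $x$. For each $\alpha$, the expression in braces is jointly concave in $(u,p)$, so $f$ is concave in $y$. It is $1$-Lipschitz in each of $x$, $s$ and $u$.

If $\|v\|_1\le2$, then $|v_j|\le|u_j^\top Uv|+2\rho$, and so $\|v\|_\infty\le\|Uv\|+2\rho$. Suppose $x=U\alpha^0$ and $u=Up^0$ for feasible $\alpha^0,p^0$. Choosing $\alpha=\alpha^0$ for an upper bound and $p=p^0$ for a lower bound shows that

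$$
\Big|f(x,y,\xi)-s-\sum_j\xi_j\alpha_j^0p_j^0\Big|\le2\rho.
$$

Write $\hat x=U\hat\alpha$ with $\|\hat\alpha\|_1\le1$, and take $x'=-\sigma_ju_j$ in (C.2). With $p$ as in (C.1),

$$
2\epsilon\ge\Delta(\sigma_j\hat\alpha_j+p_j)-4\rho+\gamma(1-p_j)\ge4\epsilon(1+\sigma_j\hat\alpha_j)-\epsilon.
$$

Thus $\sigma_j\hat\alpha_j\le-1/4$, and $\sigma_ju_j^\top\hat x\le-1/4+\rho<0$. A successful rule again determines every sign. Lemma 5.2(a) gives $N\ge c\kappa/\epsilon^2$, which is the last assertion of Theorem 5.3. ∎
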